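# Steady-State Beliefs over Weakly-Connected Graphs with Informative Receiving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salami, Ying and Sayed computed the limiting beliefs of diffusion social learning over weakly-connected graphs, assuming that no receiving agent can tell the states of the sending agents from its own true state. We remove this assumption. The beliefs of the receiving agents then typically fluctuate forever, and the closed-form limit is replaced by a stationary law. We prove that this law is unique and mixes exponentially, for arbitrary positive likelihoods, when at most two states are broadcast. For any number of states, the same holds under a spectral condition, or under an arbitrarily small random fluctuation of the combination weights. In each case, total influence occurs if, and only if, a Lyapunov exponent of the stationary process is negative. We also obtain necessary and sufficient conditions, on every weak graph, for convergence to the original closed-form limit.

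## I. Introduction and Related Works

An agent in a social network forms its opinion from its own observations and from the opinions of its neighbors. In the non-Bayesian models of [3], [4], it processes each observation by Bayes' rule and then averages beliefs arithmetically over its neighborhood. When the network is strongly connected and there is a single identifiable true state, all agents learn that state. They do so at an exponential rate given by a product of random matrices [5], [6].

### A. Weakly-Connected Networks

In a weak graph, sending sub-networks pass beliefs to receiving sub-networks and hear nothing in return. The main result of Salami, Ying and Sayed [1, Thm. 2] states that the receiving beliefs converge to a mixture $q$ of the senders' true states, with coefficients that depend only on the combination matrix. The belief control methods of [2] rest on this formula.

The result assumes that each receiving agent has the same likelihood under every sender's state as under its own true state. An example in [1] shows that beliefs may otherwise oscillate. For self-aware agents, which give weight at most $\gamma$ to their Bayesian update, [1, Thm. 4] confines the beliefs to a band of width $O(\gamma)$.

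Matta, Bordignon, Santos and Sayed [7] dispense with the assumption by changing to geometric averaging, under which log-belief ratios evolve linearly. Acemoglu, Como, Fagnani and Ozdaglar [8] obtain stationary fluctuations in a linear gossip model with stubborn agents and no Bayesian step. We know of no earlier limit theorem for the nonlinear recursion of [1] when the receiving agents can distinguish conflicting senders.

### B. Fluctuating Beliefs

We establish the following.

1. For all positive likelihoods, $q$ lies in the convex hull of the limit points of the beliefs (Theorem 1).
2. The beliefs over the senders' states have a unique, exponentially mixing steady state in three situations: at most two distinguishable states reach each receiving sub-network; a spectral condition holds; or the weights fluctuate slightly (Theorem 2).
3. In these situations one exponent $\lambda$ decides the outcome. If $\lambda<0$, the beliefs approach the steady state. If $\lambda\ge0$, total influence has probability zero (Theorem 3).
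4. The conclusion of [1, Thm. 2] is characterized exactly, for every weak graph and any number of states (Theorem 4).

### C. Related Techniques

The two-state argument is a network form of contraction in Hilbert's projective metric [9]. The argument for fluctuating weights follows the asymptotic coupling and spectral gap methods of [10], [11]. Its new ingredient is that a change of initial beliefs can be absorbed by an exponentially vanishing change of the weights, using one scalar per agent.

The exponent $\lambda$ is an invasion rate in the sense of stochastic persistence theory. The use of small moments and accessibility for $\lambda<0$ follows Benaïm and Schreiber [12], whose criteria do not cover a zero exponent. Comparing two Bayesian recursions by relative entropy is familiar from filtering [13]. Backward iteration is taken from [14], and the duplication of self-aware agents from [15].

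*Notation:* $\|\cdot\|$ is the sum of the absolute values of all entries, $\rho(\cdot)$ is the spectral radius, and $D(\cdot\|\cdot)$ is the KL divergence. The symbols $\preceq,\succeq$ and products of functions on $\Theta$ are entry-wise. We write $\mathrm{Lip}f$ for the Lipschitz constant and $\mathrm{osc}f=\sup f-\inf f$.

## II. Strongly-Connected Networks

### A. Diffusion Social Learning

There are $N$ agents and a finite set of states $\Theta$. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$, and $A=[a_{\ell k}]$. At time $i$ it observes a signal $\xi_{k,i}$ in a finite set, drawn from its likelihood $L_k(\cdot|\theta)$ at the true state of its sub-network. For a belief $p$ and a signal $\zeta$, define the forecast, the likelihood ratio and the Bayesian update:

$$m_k(\zeta|p)=\sum_\theta p(\theta)L_k(\zeta|\theta),\qquad R_k(\theta|p,\zeta)=\frac{L_k(\zeta|\theta)}{m_k(\zeta|p)},\qquad B_k(p,\zeta)=p\,R_k(\cdot|p,\zeta). \tag{1}$$

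The diffusion strategy is

$$\psi_{k,i}=B_k(\mu_{k,i-1},\xi_{k,i}),\qquad \mu_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}. \tag{2}$$

**Assumption.** Throughout, all likelihood values and initial beliefs are positive, and the signals are independent over time and across agents.

Positivity and independence across agents are not imposed in [1]. Section V-C shows that Theorem 1 can fail for dependent signals.

### B. Truth Learning

A true state $\theta^\circ$ is globally identifiable if, for each $\theta\neq\theta^\circ$, some agent has $L_k(\cdot|\theta)\ne L_k(\cdot|\theta^\circ)$.

**Lemma 1 (Exponential Truth Learning [6, Thm. 3]).** If $A$ is primitive and all agents share a globally identifiable true state $\theta^\circ$, then almost surely $\mu_{k,i}$ and $\psi_{k,i}$ converge exponentially fast to the point mass at $\theta^\circ$. ∎

The exponent in [6] is the growth rate of $y^{\mathsf T}\Phi_i\cdots\Phi_1\mathbb 1$, where $y$ is the Perron vector of $A$ and $\Phi_j=A^{\mathsf T}\mathrm{diag}\{L_k(\xi_{k,j}|\theta)/L_k(\xi_{k,j}|\theta^\circ)\}$. Each step multiplies this quantity by a convex combination of independent unit-mean ratios, not all constant, with coefficients eventually bounded away from zero. Jensen's inequality is thus uniformly strict, and the exponent is negative.

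## III. Diffusion Learning over Weak Graphs

### A. Weak Network Model

As in [1], the agents are divided into a sending set $\mathcal S$ and a receiving set $\mathcal R$, and

$$A=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix}. \tag{3}$$

The matrix $T_{SS}$ is block diagonal, and each sending sub-network satisfies the conditions of Lemma 1. For $\ell\in\mathcal S$, let $\delta_\ell$ be the point mass at the true state of agent $\ell$.

The matrix $T_{RR}$ is block upper triangular. Its diagonal block $A_r$ describes receiving sub-network $r$, whose true state is $\theta_r^\circ$. Each $A_r$ is irreducible or is the $1\times1$ zero matrix. Every receiving agent can be reached from a sender, so $\rho(T_{RR})<1$.

Let $\mu_i=(\mu_{k,i})_{k\in\mathcal R}$, and define $q=(q_k)_{k\in\mathcal R}$ by

$$q_k=\sum_{\ell\in\mathcal S}W_{\ell k}\,\delta_\ell,\qquad W=T_{SR}(I-T_{RR})^{-1}. \tag{4}$$

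The support $\Theta_k^\bullet$ of $q_k$ consists of the true states of the senders that have a path to $k$. It is the same set $\Theta_r^\bullet$ for all agents of sub-network $r$. Theorem 2 of [1] states that $\mu_i\to q$ if

$$L_k(\cdot|\theta)=L_k(\cdot|\theta_r^\circ)\quad\text{for every sender's state }\theta\text{, every }r\text{, and every }k\text{ in }r. \tag{5}$$

We do not assume (5). We say that *total influence* occurs if

$$\mu_{k,i}(\theta)\to0\quad\text{for all }k\in\mathcal R\text{ and }\theta\notin\Theta_k^\bullet. \tag{6}$$

### B. Limit Points of the Beliefs

**Theorem 1 (Fluctuation around $q$).** Almost surely, $q$ belongs to the convex hull of the limit points of $(\mu_i)$. In particular, for all $k\in\mathcal R$ and $\theta\in\Theta$,

$$\liminf_{i\to\infty}\mu_{k,i}(\theta)\le q_k(\theta)\le\limsup_{i\to\infty}\mu_{k,i}(\theta). \tag{7}$$

*Proof:* See Appendix B. ∎

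Thus any entry $\mu_{k,i}(\theta)$ that converges must converge to $q_k(\theta)$, however informative the signals are.

### C. The Steady State

We now allow the attention paid to each receiving agent to fluctuate. Fix $\varepsilon\ge0$. At time $i$, receiving agent $k$ uses in (2) the weights

$$a_{\ell k,i}=\frac{a_{\ell k}\,e^{\varepsilon u_{\ell,i}}}{\sum_j a_{jk}\,e^{\varepsilon u_{j,i}}}. \tag{8}$$

Here $u_{\ell,i}=0$ for senders. For receiving agents the $u_{\ell,i}$ are uniform on $[-1,1]$, independent of each other and of the signals. The graph does not change, and $\varepsilon=0$ is the model of [1].

Let $\omega_i=(u_{k,i},\xi_{k,i})_{k\in\mathcal R}$. Replacing the senders' beliefs by their limits gives the *reduced recursion* $x_i=F_{\omega_i}(x_{i-1})$, where

$$x_{k,i}=\sum_{\ell\in\mathcal S}a_{\ell k,i}\,\delta_\ell+\sum_{\ell\in\mathcal R}a_{\ell k,i}\,B_\ell(x_{\ell,i-1},\xi_{\ell,i}). \tag{9}$$

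It preserves the compact convex set $\mathcal X$ of belief profiles in which each $x_k$ is supported in $\Theta_k^\bullet$.

Two states of $\Theta_r^\bullet$ belong to the same *class* if they have the same likelihood at every agent of sub-network $r$. Let $K_r$ be the diagonal matrix with entries

$$\kappa_k=\max_{\zeta}\ \max_{\theta,\theta'\in\Theta_r^\bullet}\frac{L_k(\zeta|\theta)}{L_k(\zeta|\theta')},\qquad k\text{ in }r. \tag{10}$$

We consider two conditions.

- **(C1)** $\varepsilon=0$, and each receiving sub-network either has at most two classes or satisfies $\rho(K_rA_r)<1$.
- **(C2)** $\varepsilon>0$.

Condition (5) allows only one class, and further ties its likelihood to that of $\theta_r^\circ$. Condition (C1) holds for every fixed-weight network with at most two sending sub-networks. Condition (C2) places no restriction on the graph, the likelihoods or the number of states.

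**Theorem 2 (Unique Steady State).** Under (C1) or (C2), recursion (9) has exactly one stationary law $\pi$ on $\mathcal X$. There are $C<\infty$ and $\beta<1$, depending on the model and on $\varepsilon$, such that

$$|\mathbb E_xf(x_n)-\pi(f)|\le C\beta^n\,\mathrm{Lip}f \tag{11}$$

for all starting points $x\in\mathcal X$ and all Lipschitz $f$. Under (C1) we also have, for every signal sequence and all $x,x'\in\mathcal X$,

$$\|F_{\omega_n}\circ\cdots\circ F_{\omega_1}(x)-F_{\omega_n}\circ\cdots\circ F_{\omega_1}(x')\|\le C\beta^n\|x-x'\|. \tag{12}$$

*Proof:* See Appendix C. ∎

Under (C1), extend the signals to negative times. By (12), the limit

$$x_i^\star=\lim_{n\to\infty}F_{\omega_i}\circ\cdots\circ F_{\omega_{i-n}}(q) \tag{13}$$

exists. It is a stationary solution of (9), so it has law $\pi$.

### D. Limiting Beliefs

It remains to decide whether the states that no sender supplies die out. Run (9) from $x_0\sim\pi$, and let $A_{r,i}$ be the block of the weights (8) for sub-network $r$. For $\theta\notin\Theta_r^\bullet$ define

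$$M_i=A_{r,i}^{\mathsf T}\,\mathrm{diag}\{R_k(\theta|x_{k,i-1},\xi_{k,i})\}_{k\text{ in }r},\qquad \lambda_r(\theta)=\lim_{n\to\infty}\frac1n\mathbb E\log\|M_n\cdots M_1\|. \tag{14}$$

The limit exists in $[-\infty,\infty)$ by subadditivity. Let $\lambda$ be the largest of these numbers, with $\lambda=-\infty$ if there are none.

**Theorem 3 (Limiting Beliefs for Receiving Agents).** Assume (C1) or (C2).

(a) If $\lambda<0$, then total influence occurs almost surely, and the convergence in (6) is exponential. Moreover, $\mu_i$ converges in distribution to $\pi$, and $\frac1n\sum_{i=1}^nf(\mu_i)\to\pi(f)$ almost surely for every continuous $f$. Under (C1), almost surely $\|\mu_i-x_i^\star\|\to0$ exponentially fast.

(b) If $\lambda\ge0$, then total influence has probability zero.

*Proof:* See Appendix D. ∎

### E. Convergence to a Fixed Belief

The conclusion of [1, Thm. 2] corresponds to a steady state that is a single point. The next result assumes neither (C1) nor (C2).

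**Theorem 4 (Exact Conditions for a Fixed Limit).** Let $\varepsilon=0$. Let $\lambda_q$ be defined like $\lambda$, with $q_k$ in place of $x_{k,i-1}$ in (14), so that the matrices $M_i$ are i.i.d. The following are equivalent.

(i) The sequence $\mu_i$ converges with positive probability.

(ii) Almost surely, $\mu_i\to q$ exponentially fast.

(iii) $\lambda_q<0$, and every receiving agent $\ell$ with $a_{\ell k}>0$ for some $k$ satisfies

$$L_\ell(\cdot|\theta)=L_\ell(\cdot|\theta')\quad\text{for all }\theta,\theta'\in\Theta_\ell^\bullet. \tag{15}$$

*Proof:* See Appendix E. ∎

Condition (5) implies (15), and it gives $m_k(\cdot|q_k)=L_k(\cdot|\theta_r^\circ)$. Then $\mathbb EM_i=A_r^{\mathsf T}$, and Jensen's inequality yields $\lambda_q\le\log\rho(T_{RR})<0$. This recovers [1, Thm. 2] under our standing assumption, with an exponential rate.

## IV. Diffusion Learning with Self-Awareness

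Let $\varepsilon=0$. The self-aware strategy of [1], with constant factors $\gamma_k\in(0,1]$, replaces the first step of (2) by

$$\psi_{k,i}=(1-\gamma_k)\mu_{k,i-1}+\gamma_kB_k(\mu_{k,i-1},\xi_{k,i}). \tag{16}$$

We make the same replacement in (9). Let $\gamma_{\max}=\max_{k\in\mathcal R}\gamma_k$. Let $\hat\kappa$ be the maximum of $L_k(\zeta|\theta)/L_k(\zeta|\theta')$ over $k\in\mathcal R$, all $\zeta$, $\theta\in\Theta$ and $\theta'\in\Theta_k^\bullet$.

**Theorem 5 (Self-Aware Receiving Agents).** Theorems 1–4 with $\varepsilon=0$ hold for (16), with $\kappa_k$ replaced by $1-\gamma_k+\gamma_k\kappa_k$ in (C1), and $R_k$ replaced by $1-\gamma_k+\gamma_kR_k$ in (14). In particular, all conclusions of Theorem 3(a) hold, for any number of states, whenever

$$\big(1+\gamma_{\max}(\hat\kappa-1)\big)\,\rho(T_{RR})<1. \tag{17}$$

*Proof:* See Appendix F. ∎

This identifies the behavior inside the band of [1, Thm. 4]. For every sufficiently small fixed $\gamma_{\max}$, the beliefs outside $\Theta_k^\bullet$ tend to zero, and the others follow the process (13). If (15) fails, no positive choice of the factors makes the beliefs converge.

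## V. Examples

### A. Three Agents

In [1, Sec. III-C], one receiving agent with self-weight $a$ listens to two senders with states $\theta_1^\circ,\theta_2^\circ$. Its own state is $\theta_3^\circ$. Its signal is a coin whose probability of heads is $0.4$, $0.3$ and $0.8$ under the three states. Condition (C1) holds, and, writing $D$ for the divergence between coins,

$$\lambda=\log a+\int D\big(0.8\,\big\|\,0.3+0.1\,x(\theta_1^\circ)\big)\,\pi(dx).$$

The weights in [1] are $0.1$, $0.2$ and $a=0.7$. Hence $x(\theta_1^\circ)\le0.8$ under $\pi$, and $\lambda\ge\log0.7+D(0.8\|0.38)>0.01$. Almost surely, the agent's belief in its own true state does not tend to zero.

If instead $a\le0.58$, then $\lambda\le\log0.58+D(0.8\|0.3)<-0.01$. The agent then discards its true state exponentially fast and fluctuates forever between the two false ones.

### B. Eight Agents

In the second simulation of [1], $\gamma_{\max}=0.1$ and $\hat\kappa=7/3$. The vector $v=(2,2,1)^{\mathsf T}$ satisfies $T_{RR}v=(1.2,1.5,0.7)^{\mathsf T}\preceq\frac34v$, so the left side of (17) is at most $0.85$. Total influence therefore occurs and the beliefs converge in distribution. They do not converge along sample paths, because (15) fails.

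### C. Dependent Signals

Let $\Theta=\{\theta_1,\theta_2\}$, with one sender for each state. Two receiving agents give weight $1/4$ to each of the four agents, so $q_k(\theta_1)=1/2$. Their true state is $\theta_1$, and the probability of heads is $0.5$ under $\theta_1$ and $0.9$ under $\theta_2$. Suppose they always observe opposite faces.

After one step their beliefs coincide. They then follow a single deterministic map, up to a vanishing error. By (12), they converge to its unique fixed point. The map sends $1/2$ to $\frac14+\frac14\left(\frac5{14}+\frac56\right)\neq\frac12$, so the limit is not $q$.

## VI. Conclusion

When receiving agents can distinguish the senders' states, the closed-form limit of [1] gives way to persistent fluctuations around it. Under (C1) or (C2) we found the exact condition for total influence and the resulting law of the beliefs. On every weak graph we determined when the closed-form limit is attained.

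Two questions remain open here. The first is uniqueness of the steady state for fixed weights when a sub-network has three or more classes and $\rho(K_rA_r)\ge1$; Theorems 1 and 4 do apply in that case. The second is the limiting law when $\lambda\ge0$.

## Appendix A: Auxiliary Results

Constants $C,c>0$ and $\beta\in(0,1)$ may change from line to line. They never depend on time or on the starting beliefs.

Let $\underline a>0$ be a lower bound for the nonzero weights (8), and let $\underline L$ be the smallest likelihood value. Then $\underline L\le R_k\le1/\underline L$, and the maps $F_\omega$ are uniformly Lipschitz on the set of all belief profiles. Along a solution of (9), write

$$R_{\ell,i}=R_\ell(\cdot|x_{\ell,i-1},\xi_{\ell,i}),\qquad \phi_{\ell,i}=R_{\ell,i}\,x_{\ell,i-1}\quad(\ell\in\mathcal R),\qquad \phi_{\ell,i}=\delta_\ell\quad(\ell\in\mathcal S).$$

Following a shortest path from a sender with state $\theta$ to agent $k$ gives

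$$x_{k,i}(\theta)\ge\eta:=(\underline a\,\underline L)^N\qquad\text{for }\theta\in\Theta_k^\bullet,\ i\ge N. \tag{18}$$

Define the *forecast law* $\mathbb Q$ as follows. Given the past, the variables $u_{k,i}$ and $\xi_{k,i}$, $k\in\mathcal R$, are independent, the $u_{k,i}$ are uniform, and $\xi_{k,i}$ has law $m_k(\cdot|x_{k,i-1})$.

Let $c_0>0$ be the smallest true probability of a value of $(\xi_{k,i})_{k\in\mathcal R}$. Over $n$ steps $d\mathbb Q/d\mathbb P\le c_0^{-n}$, so

$$\mathbb P(E)\ge c_0^n\,\mathbb Q(E)\quad\text{for every event }E\text{ determined by }n\text{ steps}. \tag{19}$$

Since $\sum_\zeta m_\ell(\zeta|p)R_\ell(\theta|p,\zeta)=1$, we also have

$$\mathbb E_{\mathbb Q}[a_{\ell k,i}R_{\ell,i}(\theta)\mid\text{past}]=\bar a_{\ell k}:=\mathbb Ea_{\ell k,i}. \tag{20}$$

The weights $\bar a_{\ell k}$ are convex and have the same graph as $A$. Hence $\bar T=[\bar a_{\ell k}]_{\ell,k\in\mathcal R}$ satisfies $\rho(\bar T)<1$.

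**Lemma 2 (Close Approach).** For every $b>0$ there are $n_1$ and $c_1\in(0,1)$ such that any two solutions of (9) in $\mathcal X$, driven by the same inputs, satisfy $\mathbb P(\|x_{n_1}-x'_{n_1}\|\le b)\ge c_1$.

*Proof:* Build $\mathbb Q$ from the first solution. The chain rule gives

$$\sum_\zeta m_\ell(\zeta|p)\,D\big(B_\ell(p,\zeta)\|B_\ell(p',\zeta)\big)=D(p\|p')-D\big(m_\ell(\cdot|p)\|m_\ell(\cdot|p')\big)\le D(p\|p').$$

By joint convexity of $D$, for $i>N$,

$$\mathbb E_{\mathbb Q}D(x_{k,i}\|x'_{k,i})\le\sum_{\ell\in\mathcal R}\bar a_{\ell k}\,\mathbb E_{\mathbb Q}D(x_{\ell,i-1}\|x'_{\ell,i-1}).$$

At time $N$ the divergences are at most $\log(1/\eta)$, so these expectations tend to zero uniformly. Pinsker's and Markov's inequalities give an $n_1$ for which the event has $\mathbb Q$-probability at least $1/2$. Apply (19). ∎

We use the following elementary *leakage principle*. Let $G_i$ be nonnegative matrices, indexed by a set of agents, with row sums at most one. Suppose that $G_i(k,\ell)\ge c$ whenever $a_{\ell k}>0$. Suppose also that every agent can be reached, within the set, from an agent whose row sum is at most $1-c$ for all $i$. Then every product of $N$ consecutive matrices has row sums at most $1-c^N$. Indeed, the associated killed walk retraces such a path and is killed within $N$ steps with probability at least $c^N$.

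**Lemma 3 (Frozen Forecasts).** Fix any inputs, any solution of (9) in $\mathcal X$, and $j\ge N$. Let the real vectors $w_{k,i}$ be supported in $\Theta_k^\bullet$ and satisfy

$$w_{k,i}=\sum_{\ell\in\mathcal R}a_{\ell k,i}R_{\ell,i}\,w_{\ell,i-1},\qquad i>j. \tag{21}$$

Then $\|w_i\|\le C\beta^{i-j}\|w_j\|$. The same holds if (21) is restricted to one sub-network.

*Proof:* Fix $\theta$ and consider the agents with $\theta\in\Theta_k^\bullet$. The ratios $w_{k,i}(\theta)/x_{k,i}(\theta)$ evolve by the matrices

$$G_i(k,\ell)=a_{\ell k,i}\,\phi_{\ell,i}(\theta)/x_{k,i}(\theta).$$

By (9), their row sums are at most one, and at most $1-\underline a$ if $k$ listens to a sender with state $\theta$. By (18), their entries on edges are at least $\underline a\,\underline L\,\eta$. The leakage principle and (18) give the bound. Restriction to a sub-network only removes nonnegative entries. ∎

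## Appendix B: Proof of Theorem 1

Here $\varepsilon=0$, so we write $F_\zeta$ for the map associated with the signal vector $\zeta$. By Lemma 1, $\mu_{i+1}-F_{\xi_{i+1}}(\mu_i)\to0$ almost surely. Let $\Omega$ be the nonempty compact set of limit points of $(\mu_i)$.

Take a countable base of open sets. By the conditional Borel–Cantelli lemma [16, Ch. 4], the following holds almost surely for every basic set $U$ and every $\zeta$: if $\mu_i\in U$ infinitely often, then infinitely often both $\mu_i\in U$ and $\xi_{i+1}=\zeta$. By continuity,

$$F_\zeta(\Omega)\subseteq\Omega\qquad\text{for every }\zeta. \tag{22}$$

Fix such a realization of $\Omega$, and start a new copy of (9) at one of its points, under $\mathbb Q$. By (22) it stays in $\Omega$. By (20),

$$\mathbb E_{\mathbb Q}x_{k,n}=\sum_{\ell\in\mathcal S}a_{\ell k}\delta_\ell+\sum_{\ell\in\mathcal R}a_{\ell k}\,\mathbb E_{\mathbb Q}x_{\ell,n-1}.$$

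Since $\rho(T_{RR})<1$, we get $\mathbb E_{\mathbb Q}x_n\to q$. These means lie in the convex hull of $\Omega$, which is compact and therefore contains $q$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal Pf(x)=\mathbb E_xf(x_1)$. The chain is Feller on a compact set, so it has a stationary law. It suffices to prove

$$\mathrm{osc}(\mathcal P^nf)\le C\beta^n\,\mathrm{Lip}f. \tag{23}$$

Indeed, every stationary law satisfies $\pi(f)=\pi(\mathcal P^nf)$, so (23) gives (11) and uniqueness.

### A. Fixed Weights

We prove (12), which implies (23). Since $\mathcal X$ is convex, it is enough to bound the derivative $v_i$ of $x_i$ in a direction tangent to $\mathcal X$. Each $v_{k,i}$ has zero sum, is supported in $\Theta_k^\bullet$, and obeys

$$v_{k,i}=\sum_{\ell\in\mathcal R}a_{\ell k}\Big[R_{\ell,i}v_{\ell,i-1}-\phi_{\ell,i}\langle R_{\ell,i},v_{\ell,i-1}\rangle\Big]. \tag{24}$$

This system has bounded coefficients and is block triangular over the sub-networks. By variation of constants and induction over the blocks, it suffices to restrict (24) to one sub-network $r$ and to show $\|v_i\|\le C\beta^{i-j}\|v_j\|$ for $i\ge j\ge N$.

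*Case 1: $\rho(K_rA_r)<1$.* This includes the case of one class, where $K_r=I$. Split $v=v_{\ell,i-1}$ into its positive and negative parts $v^\pm$, each of norm $\|v\|/2$. Since $R_{\ell,i}\le\kappa_\ell$ on $\Theta_r^\bullet$, the numbers $t^\pm=\langle R_{\ell,i},v^\pm\rangle$ are at most $\kappa_\ell\|v\|/2$. The bracket in (24) has norm at most

$$t^++t^-+|t^+-t^-|\le\kappa_\ell\|v\|.$$

Thus $\|v_{k,i}\|\le\sum_{\ell\text{ in }r}\kappa_\ell a_{\ell k}\|v_{\ell,i-1}\|$, which gives the bound.

*Case 2: two classes $\Theta'$ and $\Theta''$.* Let $g(p)=p(1-p)$, and put

$$p_{k,i}=x_{k,i}(\Theta'),\qquad \tilde p_{\ell,i}=\phi_{\ell,i}(\Theta'),\qquad h_{k,i}=v_{k,i}(\Theta')/g(p_{k,i}).$$

By (18), $p_{k,i}\in[\eta,1-\eta]$ for $k$ in $r$. For $\ell$ in $r$, the ratio $R_{\ell,i}$ takes constant values $R',R''$ on the two classes. Also $\tilde p_{\ell,i}=R'p_{\ell,i-1}$ and $1-\tilde p_{\ell,i}=R''(1-p_{\ell,i-1})$. The mass that the bracket in (24) gives to $\Theta'$ is therefore

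$$R'R''\,v_{\ell,i-1}(\Theta')=g(\tilde p_{\ell,i})\,h_{\ell,i-1}.$$

Hence $h_i=G_ih_{i-1}$, where $G_i(k,\ell)=a_{\ell k}\,g(\tilde p_{\ell,i})/g(p_{k,i})$. On edges these entries are at least $\underline a(\eta\underline L)^2$.

Now $p_{k,i}=\sum_\ell a_{\ell k}\tilde p_{\ell,i}$, with the sum over all agents, including those outside $r$. It follows that

$$g(p_{k,i})=\sum_\ell a_{\ell k}\Big[g(\tilde p_{\ell,i})+(\tilde p_{\ell,i}-p_{k,i})^2\Big].$$

Each bracket equals $\tilde p_{\ell,i}(1-p_{k,i})^2+(1-\tilde p_{\ell,i})p_{k,i}^2\ge\eta^2$. So the row sums of $G_i$ are at most one, and at most $1-\underline a\eta^2$ when $k$ has a neighbor outside $r$. Such an agent exists and reaches all of $r$. By the leakage principle, $\|h_i\|\le C\beta^{i-j}\|v_j\|$.

Consequently $\langle R_{\ell,i},v_{\ell,i-1}\rangle=(R'-R'')\,v_{\ell,i-1}(\Theta')$ obeys a bound of the same form. Equation (24) is then (21) with an exponentially decaying input. Lemma 3 and variation of constants finish the proof.

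### B. Fluctuating Weights

*Step 1: a smoothing inequality.* We show that, for some $C_0$ and all $n$,

$$\mathrm{Lip}(\mathcal P^nf)\le C_0\,\mathrm{osc}f+C_0\beta^n\,\mathrm{Lip}f. \tag{25}$$

This is clear for $n\le N$. Let $n>N$, and let $x_i$ solve (9) from $x$. Run a second solution $x_i'$ from $x'$ with the same inputs up to time $N$. Put $\nu_N=x'_N$, and for $i>N$ define

$$\nu_{k,i}=\sum_{\ell\in\mathcal S}a_{\ell k,i}\,\delta_\ell+\sum_{\ell\in\mathcal R}a_{\ell k,i}R_{\ell,i}\,\nu_{\ell,i-1},\qquad x'_{k,i}=\frac{\nu_{k,i}}{\|\nu_{k,i}\|}. \tag{26}$$

The ratios $R_{\ell,i}$ here are those of the *first* solution, so $x_i$ satisfies the same affine recursion as $\nu_i$. Lemma 3 gives

$$\|x_i'-x_i\|\le2\|\nu_i-x_i\|\le C\beta^i\|x-x'\|. \tag{27}$$

Also $\nu_i\succeq\eta x_i$, by (18) and induction.

Put $\chi_{\ell,i}=\langle R_{\ell,i},\nu_{\ell,i-1}\rangle$ for $\ell\in\mathcal R$, and $\chi_{\ell,i}=1$ for senders. Since $\langle R_{\ell,i},x_{\ell,i-1}\rangle=1$, we have $\chi_{\ell,i}\ge\eta$ and

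$$|\log\chi_{\ell,i}|\le|\chi_{\ell,i}-1|/\eta\le C\beta^i\|x-x'\|. \tag{28}$$

The vector $R_{\ell,i}\nu_{\ell,i-1}$ is proportional to $L_\ell(\xi_{\ell,i}|\cdot)\,x'_{\ell,i-1}$ and has mass $\chi_{\ell,i}$. It therefore equals $\chi_{\ell,i}B_\ell(x'_{\ell,i-1},\xi_{\ell,i})$. By (26), $x'_i$ follows (9) with weights proportional to $a_{\ell k,i}\chi_{\ell,i}$. In other words, $x_i'=F_{\omega_i'}(x'_{i-1})$, where $\omega_i'$ has the same signals as $\omega_i$ and

$$u'_{\ell,i}=u_{\ell,i}+\varepsilon^{-1}\log\chi_{\ell,i}.$$

Note that (8) and (9) define a map of $\mathcal X$ into itself for all real $u$. Set $\omega_i'=\omega_i$ for $i\le N$.

We compare the laws of the two input sequences one time step at a time. Consider

$$(\omega_1',\dots,\omega'_{j-1},\omega_j,\omega_{j+1},\dots,\omega_n)\quad\text{and}\quad(\omega_1',\dots,\omega'_{j-1},\omega'_j,\omega_{j+1},\dots,\omega_n).$$

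Condition on the signals at time $j$ and on all $\omega_i$ with $i\ne j$. This fixes $\omega_1',\dots,\omega_{j-1}'$ and the $\chi_{\ell,j}$. The two sequences then differ only by a fixed translation of the uniform vector $(u_{\ell,j})_{\ell\in\mathcal R}$. Their laws are thus within total variation distance $\sum_\ell|\log\chi_{\ell,j}|/(2\varepsilon)$, conditionally.

Averaging, summing over $j$ and using (28), the laws of $(\omega_i')_{i\le n}$ and $(\omega_i)_{i\le n}$ are within $C\|x-x'\|$, uniformly in $n$. Hence

$$|\mathbb Ef(x_n')-\mathcal P^nf(x')|\le C\|x-x'\|\,\mathrm{osc}f.$$

By (27), $|\mathbb Ef(x_n')-\mathcal P^nf(x)|\le C\beta^n\|x-x'\|\,\mathrm{Lip}f$. This proves (25).

*Step 2: contraction.* Apply Lemma 2 with $b=1/(2C_0)$. For every Lipschitz $\varphi$,

$$\mathrm{osc}(\mathcal P^{n_1}\varphi)\le(1-c_1)\,\mathrm{osc}\,\varphi+c_1b\,\mathrm{Lip}\,\varphi.$$

Take $\varphi=\mathcal P^nf$. Using (25) and $\mathrm{osc}\,\varphi\le\mathrm{osc}f$, we obtain

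$$\mathrm{osc}(\mathcal P^{n_1+n}f)\le(1-c_1/2)\,\mathrm{osc}f+\beta^n\,\mathrm{Lip}f.$$

Add $c_1/(4C_0)$ times inequality (25) at time $n_1+n$. For a sufficiently large fixed $n$, this shows that $\mathcal P^{n_1+n}$ contracts the seminorm

$$\mathrm{osc}f+\frac{c_1}{4C_0}\mathrm{Lip}f$$

by the factor $1-c_1/4$. Iteration gives (23). ∎

## Appendix D: Proof of Theorem 3

Choose $d$ such that every nonzero $A_r^d$ is, after reordering, block diagonal with entry-wise positive blocks. A *cell* $J$ consists of one such block of agents in a sub-network $r$, together with a state $\theta\notin\Theta_r^\bullet$. If $A_r=0$, its single agent counts as a block. Order the cells so that upstream sub-networks come first. In Steps 1–5, one time unit stands for $d$ iterations.

Let $\Pi_n^J$ be the block for cell $J$ of the product in (14) over $n$ units. If $A_r=0$, it vanishes for $n\geq1$, and we set $\lambda_J=-\infty$. Otherwise it is a product of $n$ matrices with entries in $[1/C,C]$.

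By (11), $\pi$ is also the only stationary law of the $d$-step chain, so that stationary chain is ergodic. By the subadditive ergodic theorem [16], $n^{-1}\log\|\Pi_n^J\|$ converges almost surely and in mean to a constant $\lambda_J$. The block-diagonal form gives $d\lambda=\max_J\lambda_J$.

*Step 1: a corrected logarithm.* Fix a cell with $A_r\ne0$ and omit its index from $\Pi_n^J$. For $x\in\mathcal X$ and nonzero $y\succeq0$, let

$$H_n(x,y)=\mathbb E_x\log\frac{\|\Pi_ny\|}{\|\Pi_{n-1}y\|}.$$

By Birkhoff's theorem [9], matrices with entries in $[1/C,C]$ map the nonzero nonnegative vectors into a set of bounded Hilbert diameter, and contract Hilbert's metric by a fixed factor. Hence $|H_t(x,y)-H_t(x,\mathbb 1)|\le C\beta^t$.

The logarithms of the entries of the first $t$ factors are $C^t$-Lipschitz in $x$. So $H_t(\cdot,y)$ is $C^t$-Lipschitz, uniformly in $y$. The Markov property and (11) now give, for $n\ge t$,

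$$H_n(x,y)=\mathbb E_xH_t(x_{n-t},\Pi_{n-t}y)=\pi\big(H_t(\cdot,\mathbb 1)\big)+O(\beta^t+C^t\beta^{n-t}).$$

Apply this to $n$ and $n+1$, with $t=\lceil cn\rceil$ and $c$ small. It follows that $H_n$ converges to a constant, uniformly and exponentially fast. Averaging over $n$ shows that the constant is $\lambda_J$. Define

$$V(x,y)=\log\|y\|+\sum_{n\ge1}\big(H_n(x,y)-\lambda_J\big)=\lim_{n\to\infty}\big(\mathbb E_x\log\|\Pi_ny\|-n\lambda_J\big).$$

This function is nondecreasing in $y$, and $V(x,ty)=V(x,y)+\log t$ for $t>0$. Moreover,

$$|V(x,y)-\log\|y\||\le C,\qquad \mathbb E_xV(x_1,\Pi_1y)=V(x,y)+\lambda_J. \tag{29}$$

Finally, for some small $\sigma\in(0,1]$, which we take common to all cells,

$$|V(x,y)-V(x',y)|\le\sum_n\min\{C\beta^n,\ C^n\|x-x'\|\}\le C\|x-x'\|^\sigma. \tag{30}$$

*Step 2: small moments.* We claim that there are $\alpha\in(0,\sigma]$ and $n\geq1$ such that, for all cells, all $x\in\mathcal X$ and all $y\succeq0$,

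$$\mathbb E_x\|\Pi_n^Jy\|^\alpha\le\tfrac14\|y\|^\alpha\ \text{ if }\lambda_J<0,\qquad \mathbb E_x\|\Pi_n^Jy\|^\alpha\ge4\|y\|^\alpha\ \text{ if }\lambda_J\ge0. \tag{31}$$

This is trivial if $A_r=0$ or $y=0$. Otherwise let $X_t=V(x_t,\Pi_ty)-V(x,y)$, which has mean $t\lambda_J$.

If $\lambda_J<0$, boundedness of $X_1$ gives $\mathbb Ee^{\alpha X_1}\le1+\alpha\lambda_J+C\alpha^2<1$ for small $\alpha$. Fix one $\alpha$ for all such cells.

If $\lambda_J\ge0$, note that (20) gives $\mathbb E_{\mathbb Q}\|\Pi_ty\|\le C\beta^t\|y\|$. By (29) and Markov's inequality, there is a fixed $t$ with $\mathbb Q(X_t\le-1)\ge1/2$. By (19), $\mathbb P(X_t\le-1)\ge c$, uniformly in $x$ and $y$. The function $e^s-1-s$ is nonnegative, and is decreasing for $s\le0$. Since $\mathbb EX_t\ge0$,

$$\mathbb Ee^{\alpha X_t}\ge1+c\,(e^{-\alpha}-1+\alpha)>1.$$

Iterating these bounds and using (29) gives (31), with $n$ a large common multiple of the times $t$. We fix this $n$ for Steps 3–5.

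*Step 3: comparison with the actual beliefs.* Condition on the senders' signals, which are independent of the inputs $\omega_i$. Constants may now depend on that realization. By Lemma 1, there is $\beta_0\in(0,1)$ such that the senders' errors after time $i$ are at most $C\beta_0^i$.

Let $z_i$ collect the entries $\mu_{k,i}(\theta)$ with $\theta\notin\Theta_k^\bullet$, let $z_i^J$ be its part in cell $J$, and put

$$\Delta_i=\|z_i\|+\beta_0^i.$$

If $\theta\notin\Theta_k^\bullet$, the same is true of every receiving neighbor of $k$, and no sending neighbor has state $\theta$. Hence $\Delta$ grows by at most a bounded factor in each iteration.

Obtain $\hat\mu_i\in\mathcal X$ from $\mu_i$ by moving the mass outside $\Theta_k^\bullet$ to a fixed state in $\Theta_k^\bullet$. Restart (9) from $\hat\mu_i$ with the actual future inputs. Over any fixed horizon, this solution stays within $C\Delta_i$ of the actual beliefs. Its ratios $R_k$ therefore agree with the actual ones up to factors $e^{\pm C\Delta_i}$.

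Expand $z^J_{i+n}$ as a sum over paths. A path starts in $J$, in an earlier cell, or at a sender's error. With $\Pi_n^J$ computed along the restarted solution, this gives

$$e^{-C\Delta_i}\,\Pi_n^Jz_i^J\preceq z^J_{i+n}\preceq e^{C\Delta_i}\,\Pi_n^Jz_i^J+C\Big(\sum_{J'<J}\|z_i^{J'}\|+\beta_0^i\Big)\mathbb 1.$$

Choose $b>0$ with $e^{Cb}\le2$, and write $\mathbb E_i,\mathbb P_i$ for conditioning on the past up to time $i$. On $\{\Delta_i\le b\}$, (31) yields

$$\mathbb E_i\|z^J_{i+n}\|^\alpha\le\tfrac12\|z_i^J\|^\alpha+C\sum_{J'<J}\|z_i^{J'}\|^\alpha+C\beta_0^{\alpha i}\qquad(\lambda_J<0), \tag{32}$$

$$\mathbb E_i\|z^J_{i+n}\|^\alpha\ge2\|z_i^J\|^\alpha\qquad(\lambda_J\ge0). \tag{33}$$

Fix $i$, and let $\tau=\inf\{j\ge0:\Delta_{i+jn}>b\}$. For $w\in[1,2)$ with $w\beta_0^{\alpha n}<1$, set

$$Y_j^J=\|z^J_{i+jn}\|^\alpha,\qquad \Sigma_J=\mathbb E_i\sum_{0\le j\le\tau}w^jY_j^J.$$

Multiply (32) at time $i+jn$ by $w^{j+1}$ and sum over $j<\min(\tau,m)$. Absorb the term with coefficient $w/2<1$ into the left side, and let $m\to\infty$. This gives

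$$\Sigma_J\le C\Big(\Delta_i^\alpha+\sum_{J'<J}\Sigma_{J'}\Big)\qquad(\lambda_J<0). \tag{34}$$

*Step 4: total influence when $\lambda<0$.* Take $w>1$. Induction in (34) gives

$$\mathbb E_i\sum_{0\le j\le\tau}w^j\Delta_{i+jn}^\alpha\le C\Delta_i^\alpha.$$

Thus $\mathbb P_i(\tau<\infty)\le C(\Delta_i/b)^\alpha$. Let $E$ be the event that $\Delta$ decays exponentially. The same bound shows that $E$ holds almost surely on $\{\tau=\infty\}$. So there is $b'>0$ such that $\mathbb P_i(E)\ge1/2$ whenever $\Delta_i\le b'$.

Now define the forecast law from time $i$ onward using the actual beliefs. Relations (19) and (20) still hold. The mean of $z$ then follows a linear recursion with coefficients $\bar a_{\ell k}$, driven by the senders' errors. Since $\rho(\bar T)<1$, we get $\mathbb E_{\mathbb Q}\Delta_{i+t}\le C\beta^t$, uniformly in $i$ and $\mu_i$. Markov's inequality and (19) give a fixed $t$ with $\mathbb P_i(\Delta_{i+t}\le b')\ge c$.

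Therefore $\mathbb P_i(E)\ge c/2$ for every $i$. By Lévy's zero–one law, $\mathbb P_i(E)$ converges to the indicator of $E$, so $\mathbb P(E)=1$.

*Step 5: no total influence when $\lambda\ge0$.* Take $w=1$. If $\lambda_J\ge0$, then (33) gives

$$\mathbb E_i\sum_{j<\min(\tau,m)}Y_j^J\le\mathbb E_i\big[Y^J_{\min(\tau,m)}-Y^J_0\big]\le N,$$

so $\Sigma_J\le2N$. Together with (34), induction shows that every $\Sigma_J$ is finite. On the event $\{z_i\to0\}$ we have $\tau=\infty$ for some starting time. Hence

$$\sum_i\Delta_i^\sigma<\infty\quad\text{almost surely on }\{z_i\to0\}. \tag{35}$$

Fix a cell with $\lambda_J\ge0$. Let $y_0=z_0^J$, which is positive. Propagate $y_i$ with the actual coefficients of this cell, omitting all inputs from outside the cell. Then $0\prec y_i\preceq z_i^J$.

By (29), $U_i=V(\hat\mu_i,y_i)$ has bounded increments. For the solution restarted at $\hat\mu_i$, we have $y_{i+1}\succeq e^{-C\Delta_i}\Pi_1y_i$ and $\|\hat\mu_{i+1}-x_1\|\le C\Delta_i$. The properties of $V$, including (29) and (30), give

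$$\mathbb E_iU_{i+1}-U_i\ge\lambda_J-C\Delta_i^\sigma\ge-C\Delta_i^\sigma.$$

On $\{z_i\to0\}$ we have $U_i\to-\infty$, while (35) bounds the accumulated drift from below. The martingale part of $U_i$ must then tend to $-\infty$. But a martingale with bounded increments almost surely either converges to a finite limit or has upper limit $+\infty$ [16, Ch. 4]. Thus $\mathbb P(z_i\to0)=0$, which is part (b).

*Step 6: the limiting beliefs.* Return to the original time scale and let $\lambda<0$. For Lipschitz $f$ and any fixed $t$, the restart comparison and (11) give

$$|\mathbb E_if(\mu_{i+t})-\pi(f)|\le(C_t\Delta_i+C\beta^t)\,\mathrm{Lip}f, \tag{36}$$

where only $C_t$ depends on $t$. Take expectations, let $i\to\infty$, and then let $t\to\infty$. This proves convergence in distribution. Bounded convergence removes the conditioning on the senders.

The variables $f(\mu_{i+t})-\mathbb E_if(\mu_{i+t})$ split into $t$ sequences of bounded martingale differences, so their averages tend to zero almost surely. With (36), this proves convergence of the time averages. Uniform approximation extends it to continuous $f$.

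Under (C1), we have $\|\hat\mu_j-F_{\omega_j}(\hat\mu_{j-1})\|\le C\Delta_{j-1}$. Telescoping with (12) gives

$$\|\mu_i-x_i^\star\|\le C\beta^i+C\sum_{j=0}^i\beta^{i-j}\Delta_j,$$

which decays exponentially by Step 4. ∎

## Appendix E: Proof of Theorem 4

Suppose first that (15) holds for all the agents specified in (iii). Every sub-network with $A_r\neq0$ then has one class, and every other one has $\rho(K_rA_r)=0$. So (C1) holds. Also $B_\ell(q_\ell,\zeta)=q_\ell$ for all these agents, so $F_\zeta(q)=q$ for every $\zeta$. Hence $x_i^\star=q$, the law $\pi$ is the point mass at $q$, and $\lambda=\lambda_q$. Theorem 3(a) now shows that (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). With positive probability, the set $\Omega$ of Appendix B is a single point. By Theorem 1 that point is $q$, and (22) gives $F_\zeta(q)=q$ for all $\zeta$.

Let $\ell\in\mathcal R$ and $a_{\ell k}>0$. Varying only $\zeta_\ell$ in the $k$-th component shows that $B_\ell(q_\ell,\zeta_\ell)$ does not depend on $\zeta_\ell$. Its average under $m_\ell(\cdot|q_\ell)$ is $q_\ell$, so it equals $q_\ell$. This means $L_\ell(\cdot|\theta)=m_\ell(\cdot|q_\ell)$ for every $\theta\in\Theta_\ell^\bullet$, which is (15).

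By the first paragraph, (C1) holds and $\lambda=\lambda_q$. Total influence has positive probability, so Theorem 3(b) forces $\lambda_q<0$. ∎

## Appendix F: Proof of Theorem 5

Replace each agent with $\gamma_k<1$ by two copies with the same initial belief and the same incoming weights. The first copy observes $\xi_{k,i}$ and carries the fraction $\gamma_k$ of each outgoing weight. The second has a one-point signal space and carries the fraction $1-\gamma_k$.

Under (2), the copies always have equal beliefs $\mu_{k,i}$, and these follow the self-aware strategy (16). The enlarged network satisfies all our assumptions. It has the same $q$, the same classes and the same condition (15).

Adding the contributions of the two copies replaces $R_k$ by $1-\gamma_k+\gamma_kR_k$ in (14), without changing the exponent. Likewise, the enlarged matrix $K_rA_r$ has the same nonzero eigenvalues as $\mathrm{diag}\{1-\gamma_k+\gamma_k\kappa_k\}A_r$. This proves the first assertion.

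On $\mathcal X$, both modified factors are at most $1+\gamma_{\max}(\hat\kappa-1)$. Hence (17) implies (C1), and $\lambda$ is at most the logarithm of the left side of (17), which is negative. ∎
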